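# A Short Proof of Stability under $T$-Contractive Scheduling of Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns discrete-time linear plants that take turns on an ideal communication channel of limited capacity. Kundu and Quevedo showed that a periodic scheduling policy built from a $T$-contractive cycle on a weighted directed graph makes every plant globally asymptotically stable. We give a short proof under the same hypotheses. Once the mean weight of the cycle is subtracted from each time step, the accumulated weight is a periodic sequence, so it is bounded. No auxiliary stability theorem is used. The proof yields an explicit exponential rate, and an example shows that this rate cannot be improved in general.

## 1. Introduction

In a Networked Control System (NCS), feedback loops are closed over a common channel. If the channel serves only $M$ of $N$ plants at a time, the others must run without control. When all plants are open-loop unstable, a *scheduling policy* has to give each of them enough access to undo the growth it suffers while waiting.

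Kundu and Quevedo [1] encode this balance in a weighted directed graph, with weights taken from multiple Lyapunov-like functions. Their main result, [1, Theorem 1], says that repeating a *$T$-contractive cycle* of this graph makes each plant globally asymptotically stable (GAS). That theorem is our subject.

The closest earlier work is that of Kundu and Chatterjee [2, 3], who stabilize a single switched system by repeating a closed walk of negative weight. The method of [1] was later carried over to continuous time [4] and to lossy channels [5]. The proofs in [1, 4] cut the time axis into complete periods and a leftover interval, and estimate the two separately. The standard monodromy argument for periodic linear systems (see, e.g., [6]) makes the same split.

We avoid the split by subtracting the mean weight before summing. This device is classical. It is the logarithm of the scalar Floquet factorization [6], and Karp [7] shifts edge weights in the same way to study cycle means. Bounding a non-monotone Lyapunov function by a scalar time-varying system is also well known, see, e.g., Zhou [8]. The theorem belongs to [1]. What this note offers is the following:

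- A proof of [1, Theorem 1] at full strength, consisting of one inequality for a time step and one identity for a period.
- The exponential rate that this proof gives, together with a family of NCSs that attain it.

We set up the model in §2. In §3 we state the theorem and compare the available proofs. The example is in §4, closing comments are in §5, and the proof is in §6.

Notation: $\mathbb N_0=\{0,1,2,\ldots\}$, $\|\cdot\|$ is the Euclidean norm, $^\top$ is transposition, and $\rho(A)$ is the spectral radius of $A$. An empty sum is $0$.

## 2. Preliminaries

The model and definitions are those of [1]. There are $N$ plants

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathbb R^d,\quad i=1,\ldots,N,\quad t\in\mathbb N_0, \tag{1}$$

with given feedback gains $K_i$, and the channel has capacity $M$, where $0<M<N$. A *scheduling policy* $\gamma$ assigns to each time $t$ a set $\gamma(t)$ of $M$ plants. (In [1] this set is listed as a vector, whose order plays no role.)

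**Assumption 1.** For every $i$, the matrix $A_i+B_iK_i$ is Schur stable and $A_i$ is not.

**Assumption 2.** The channel is ideal: $u_i(t)=K_ix_i(t)$ if $i\in\gamma(t)$, and $u_i(t)=0$ otherwise.

**Definition 1.** Plant $i$ is *GAS* under $\gamma$ if some function $\beta_i$ of class $\mathcal{KL}$ satisfies $\|x_i(t)\|\le\beta_i(\|x_i(0)\|,t)$ for all initial states and all $t\in\mathbb N_0$.

The only $\mathcal{KL}$ functions we need are $\beta(r,t)=Cre^{-ct}$ with $C,c>0$.

### 2.1. Plants as switched systems

Plant $i$ has a stable mode $i_s$ and an unstable mode $i_u$, with $A_{i_s}=A_i+B_iK_i$ and $A_{i_u}=A_i$. For a set $v$ of plants, put $\ell_v(i)=i_s$ if $i\in v$, and $\ell_v(i)=i_u$ otherwise. Then (1) becomes

$$x_i(t+1)=A_{\sigma_i(t)}x_i(t),\qquad \sigma_i(t):=\ell_{\gamma(t)}(i). \tag{2}$$

For each $i$, fix any symmetric positive definite matrices $P_{i_s},P_{i_u}$ and any scalars $0<\lambda_{i_s}<1\le\lambda_{i_u}$ and $\mu_{i_si_u},\mu_{i_ui_s}\ge1$ such that the *Lyapunov-like functions* $V_p(\xi)=\xi^\top P_p\xi$ satisfy

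$$V_p(A_p\xi)\le\lambda_pV_p(\xi),\qquad V_q(\xi)\le\mu_{pq}V_p(\xi) \tag{3}$$

for all $\xi\in\mathbb R^d$ and $p,q\in\{i_s,i_u\}$. Here $\mu_{pp}:=1$. If $a_i>0$ and $b_i$ are the smallest and largest among the eigenvalues of $P_{i_s}$ and $P_{i_u}$, then

$$a_i\|\xi\|^2\le V_p(\xi)\le b_i\|\xi\|^2,\qquad p\in\{i_s,i_u\}. \tag{4}$$

**Remark 1.** The inequalities (3) specify the data from which the weights are built, so they belong to the hypothesis of the theorem. Facts 1 and 2 of [1] say that such data exist. Our proof does not need this, but it is quickly checked. Choose $\lambda_p>\rho(A_p)^2$ with $\lambda_{i_s}<1$, and put $P_p=\sum_{k\ge0}\lambda_p^{-k}(A_p^k)^\top A_p^k$. Then $A_p^\top P_pA_p=\lambda_p(P_p-I)$, and $\mu_{pq}=b_i/a_i$ serves for $p\ne q$.

### 2.2. The directed graph of the NCS

Let $\mathcal G$ be the complete directed graph whose vertices are the $M$-element subsets of $\{1,\ldots,N\}$. For plant $i$, its vertex and edge weights are

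$$\overline w_i(v)=\ln\lambda_{\ell_v(i)},\qquad \underline w_i(u,v)=\ln\mu_{\ell_u(i)\ell_v(i)}.$$

These agree with the weights in [1], because $\ln\lambda_{i_s}=-|\ln\lambda_{i_s}|$ and $\ln\lambda_{i_u}=|\ln\lambda_{i_u}|$. We also use the second formula for $u=v$, where it gives $\underline w_i(v,v)=0$.

**Definition 2** ([1, Definition 2]). Let $W$ be a cycle of $\mathcal G$ through $v_0,v_1,\ldots,v_{n-1},v_n=v_0$, with $n\ge2$. It is *$T$-contractive*, with positive integers $T_{v_0},\ldots,T_{v_{n-1}}$ as *$T$-factors*, if

$$\Xi_i(W):=\sum_{j=0}^{n-1}\overline w_i(v_j)\,T_{v_j}+\sum_{j=0}^{n-1}\underline w_i(v_j,v_{j+1})<0,\qquad i=1,\ldots,N. \tag{5}$$

## 3. Stabilizing periodic scheduling policies

Given such a cycle and its $T$-factors, Algorithm 1 of [1] returns the policy $\gamma$ whose values $\gamma(0),\gamma(1),\ldots$ repeat the list

$$\underbrace{v_0,\ldots,v_0}_{T_{v_0}},\ \underbrace{v_1,\ldots,v_1}_{T_{v_1}},\ \ldots,\ \underbrace{v_{n-1},\ldots,v_{n-1}}_{T_{v_{n-1}}} \tag{6}$$

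forever. It has period $T_W:=T_{v_0}+\cdots+T_{v_{n-1}}$.

**Theorem 1.** *In the setting of §2, let $W$ be a $T$-contractive cycle and let $\gamma$ be the policy (6). Put $\alpha_i:=-\Xi_i(W)/T_W>0$. Then for each plant $i$ there is a constant $C_i>0$ such that*

$$\|x_i(t)\|\le C_i\,e^{-\alpha_it/2}\,\|x_i(0)\|\qquad\text{for all }x_i(0)\in\mathbb R^d,\ t\in\mathbb N_0. \tag{7}$$

*In particular, every plant is GAS under $\gamma$.*

The last assertion is [1, Theorem 1]. The proof, which also gives a formula for $C_i$, is in §6. The following remarks compare it with the other routes known to us.

**Remark 2.** The proof in [1, §7] iterates (3) over the switching instants and regroups the result using two duration counters and two switch counters. It splits each counter into complete periods and a leftover, estimates the leftover, and builds a piecewise linear envelope of class $\mathcal L$. The proof in [4] follows the same plan. Ours needs no switching instants, counters, leftover estimate or envelope.

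**Remark 3.** For a single switched system, [3, Theorem 1] establishes input-to-state stability along a repeated contractive closed walk. Two ingredients of our proof appear there: one weight is charged per time step [3, eq. (8)], and all windows of one period have the same total weight [3, Lemma 1]. For decay in the absence of inputs, however, [3] invokes the general asymptotic criterion [2, Theorem 1]. The identity (10) below makes that criterion unnecessary.

**Remark 4.** The shortest alternative we know is the textbook monodromy argument. Like ours, it uses the one-step inequality (8), the sum of the weights over a period, and (4). The first two show that the transition matrix $\Phi$ over one period satisfies $\Phi^\top P\Phi\preceq e^{\Xi_i(W)}P$, where $P=P_{\sigma_i(0)}$. Three more steps are then required:

1. iterate this inequality over $m$ periods;
2. write $t=mT_W+r$ and bound the growth during the last $r$ steps;
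3. convert decay in $m=\lfloor t/T_W\rfloor$ into a $\mathcal{KL}$ bound in $t$.

One can instead quote the stability criterion for periodic systems, which contains these steps. In §6 the single identity (10) replaces all three, and no matrix product is formed. The saving here is smaller than in Remark 2, since the monodromy argument is already short.

## 4. An example

We show that the exponent in (7) can be attained. Take $N=2$, $M=1$, $d=2$, and the cycle through $v_0=\{1\}$ and $v_1=\{2\}$ with both $T$-factors equal to $k$. The two plants will be identical, so we call the modes $s$ and $u$.

Choose any $0<\lambda_s<1\le\lambda_u$ and $\mu_{su},\mu_{us}\ge1$. Let $R$ be the counterclockwise rotation by $\pi/(2k)$, let $D=\operatorname{diag}(\mu_{su}^{1/2},\mu_{us}^{-1/2})$, and set

$$A_s=\sqrt{\lambda_s}\,R,\qquad A_u=\sqrt{\lambda_u}\,D^{-1}RD,\qquad V_s(\xi)=\|\xi\|^2,\qquad V_u(\xi)=\|D\xi\|^2 .$$

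These modes arise from $A_i=A_u$, $B_i=I$ and $K_i=A_s-A_u$. Assumption 1 holds because $\rho(A_p)=\sqrt{\lambda_p}$. Condition (3) holds because $V_p(A_p\xi)=\lambda_pV_p(\xi)$ and $\mu_{us}^{-1}V_s\le V_u\le\mu_{su}V_s$. For both plants the weight of the cycle is

$$\Xi=k\ln(\lambda_s\lambda_u)+\ln(\mu_{su}\mu_{us}).$$

Since $R^k$ is a quarter turn, the standard basis vectors satisfy

$$A_s^k\mathbf e_2=-\lambda_s^{k/2}\,\mathbf e_1,\qquad A_u^k\mathbf e_1=\lambda_u^{k/2}\sqrt{\mu_{su}\mu_{us}}\;\mathbf e_2 .$$

Hence $x_1(0)=\mathbf e_2$ gives $\|x_1(mT_W)\|=e^{m\Xi/2}$ for all $m\in\mathbb N_0$. There are two consequences.

- If $\Xi<0$, then (7) fails for plant 1 when $\alpha_1$ is replaced by any larger number, whatever the constant. For instance, $k=2$, $\lambda_s=1/16$ and $\lambda_u=\mu_{su}=\mu_{us}=2$ give $\alpha_1=\ln2$, and $\|x_1(t)\|=2^{-t/2}$ whenever $4$ divides $t$.
- If $\Xi=0$, as happens when $\lambda_s$ is changed to $1/4$ in this instance, then plant 1 is not GAS. So the inequality in (5) must be strict.

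## 5. Concluding remarks

The theorem of Kundu and Quevedo comes down to the boundedness of a periodic sequence. The mean weight $\Xi_i(W)/T_W$ gives a guaranteed decay rate for plant $i$. This rate is exact for the first plant of §4, though other plants may decay faster. We have taken the $T$-contractive cycle as given. Its design is a separate problem, treated in [1, §4].

## 6. Proof of the result

*Proof of Theorem 1.* Fix a plant $i$ and drop its index. Put

$$y(t):=V_{\sigma(t)}(x(t)),\qquad h(t):=\overline w(\gamma(t))+\underline w(\gamma(t),\gamma(t+1)),\qquad g(t):=\sum_{k=0}^{t-1}\bigl(h(k)+\alpha\bigr).$$

With $p=\sigma(t)$ and $q=\sigma(t+1)$, (2) and (3) give

$$y(t+1)=V_q(A_px(t))\le\mu_{pq}\lambda_pV_p(x(t))=e^{h(t)}y(t). \tag{8}$$

By induction,

$$y(t)\le e^{g(t)-\alpha t}\,y(0). \tag{9}$$

In any $T_W$ consecutive steps $k\to k+1$, the policy (6) starts $T_{v_j}$ steps at each vertex $v_j$ and crosses each edge of $W$ once. The steps on which it stays at a vertex have edge weight $0$. So any $T_W$ consecutive values of $h$ add up to $\Xi(W)$, and

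$$g(t+T_W)-g(t)=\Xi(W)+\alpha T_W=0. \tag{10}$$

Thus the sequence $g$ is periodic and has a largest value $g^*$, which does not depend on $x(0)$. By (4) and (9),

$$a\|x(t)\|^2\le y(t)\le e^{g^*-\alpha t}\,b\,\|x(0)\|^2 .$$

This is (7) with $C=\sqrt{b\,e^{g^*}/a}$. Since $\alpha>0$, the function $\beta(r,t)=Cre^{-\alpha t/2}$ is of class $\mathcal{KL}$, and the plant is GAS. $\qquad\blacksquare$

**Remark 5.** Inequality (8) can be rewritten as $e^{-g(t+1)}y(t+1)\le e^{-\alpha}\,e^{-g(t)}y(t)$. So $e^{-g(t)}V_{\sigma(t)}(\xi)$ is a periodic Lyapunov function that contracts at every step, even while the plant runs in open loop. The factor $e^{-g(t)}$ spreads the net decrease of one cycle evenly over its $T_W$ steps.
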